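# THE INTEGRALITY GAP OF THE SEMI-DEFINITE HIERARCHY FOR SINGLE MACHINE SCHEDULING WITH CONTROLLABLE PROCESSING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies semi-definite relaxations for minimizing total weighted completion time plus linear compression cost on one machine. For the natural 0–1 quadratic formulation, the worst-case integrality gap of level $r$ of the Lasserre hierarchy is shown to lie between $1+\Omega(r^{-2})$ and $1+O(r^{-2}\log^{14}r)$. The upper bound depends neither on the number of jobs nor on the data. Level $r$ of the Sherali–Adams hierarchy has gap more than $1+\frac1{2r}$. For a fixed small $\varepsilon$ and large $n$, among relaxations whose feasible region depends only on the number $n$ of jobs, the smallest semi-definite program with gap $1+\varepsilon$ has size $n^{\varepsilon^{-1/2+o(1)}}$, while a linear program needs size $n^{\Omega(1/\varepsilon)}$.

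**Keywords** Scheduling with controllable times, Semi-definite programming, Lasserre hierarchy, Integrality gap

**2000 MR Subject Classification** 90B35, 90C22, 90C27

## § 1. Introduction

One machine has to process jobs $1,\dots,n$. Job $j$ has a weight $w_j>0$ and a normal processing time $p_j\ge0$. This time may be shortened by any amount $t_j\in[0,u_j]$, where $u_j\le p_j$, at a price $c_j\ge0$ per unit. The problem $1/cpt/\sum w_jC_j+c_jt_j$ asks for the reductions and the sequence that minimize $\sum w_jC_j+\sum c_jt_j$, where $C_j$ is the completion time of job $j$.

Vickson [1] showed that some optimal schedule has $t_j\in\{0,u_j\}$ for all $j$. Put $x_j=1$ if job $j$ is not compressed and $x_j=0$ otherwise, so that its processing time is $P_j=p_j-u_j+u_jx_j$. By Smith's rule, the optimal cost $Z^*$ is the minimum over $\{0,1\}^n$ of the quadratic polynomial

$$Z(x)=\sum_{i<j}\min\{w_iP_j,w_jP_i\}+\sum_jw_jP_j+\sum_jc_ju_j(1-x_j).\tag{1.1}$$

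The problem is NP-hard (see [2]). The case $u_j=p_j$ has fully polynomial approximation schemes (see [3, 4]). For the general case, the relaxations of Skutella [5] led to the ratios $3/2$ (see [6]) and $1.27$ (see [7]). Chen and Zhang [8] wrote a constant minus $Z$ as a maximum vertex-cover problem with kernel constraints (MKVC) and applied a semi-definite algorithm for MAX 2-SAT. Their ratio for the scheduling cost is $1+0.065/(k-1)$, where the parameter $k$ depends on the instance and may be close to $1$.

For MAX 2-SAT itself, no polynomial-time relaxation can bring the gap arbitrarily close to $1$ unless P = NP (see [9]). We ask whether the scheduling instances share this limitation and, if not, how fast their gap falls when the semi-definite program is strengthened.

The standard strengthening is the Lasserre hierarchy [10]. All polynomials in $x$ are taken modulo $x_j^2=x_j$. A polynomial is *$d$-sos* if it is a sum of squares of polynomials of degree at most $d$. A *pseudo-expectation of level $r$* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2r$ that has $\tilde{\mathbb E}1=1$ and is nonnegative on $r$-sos polynomials. The relaxation of level $r$ is the semi-definite program

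$$Z_r=\min\{\tilde{\mathbb E}Z:\ \tilde{\mathbb E}\text{ has level }r\}.$$

Level 1 is the basic relaxation, and level 3 implies all the triangle inequalities used for MAX 2-SAT. Our main result is that, for $r\ge2$ and an absolute constant $C$,

$$1+\frac1{4(r+1)(3r+2)}\ \le\ \sup_{\text{instances}}\frac{Z^*}{Z_r}\ \le\ 1+\frac{C\log^{14}r}{r^2}.$$

The same upper bound holds for the associated instances of MKVC. We also show that level 1 has gap less than $1.147$, and that the exponent $2$ cannot be attained by linear programs of comparable size.

For knapsack, level $r$ is known to have gap $1+O(1/r)$ (see [11]). In scheduling, the hierarchy can fail to converge at any fixed level, for instance for tardy jobs [12] and for the configuration program for makespan [13]. General convergence bounds on the sphere [14] and on the cube [15] require $r$ to grow with the dimension.

The closest work concerns identical jobs, for which $Z$ is a symmetric quadratic function. Lee, Prakash, de Wolf and Yuen [16] approximated such functions by sums of squares using Grover search [17], through the correspondence with quantum query algorithms in [18]. Exact certificates were given in [19]. We take from [16] the idea that search and counting are quadratically cheaper for sums of squares. Here the function has no symmetry, it spans arbitrarily many scales, and the error must be small relative to its minimum. We also use reweighting by sums of squares (see [20]), iterated rounding (see [21]), and the gluing of local distributions along a path (see [22]). The lower bounds are short applications of [23–26].

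Section 2 rewrites the problem in $L^2$ and treats level 1. Section 3 develops the rounding tools. Section 4 proves the upper bound, and Section 5 the lower bounds. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

## § 2. An Equivalent Problem in $L^2$

Let $a_j=(p_j-u_j)/w_j$, $b_j=p_j/w_j$ and $I_j=[a_j,b_j)$. In $L^2(0,\infty)$ define

$$f_j=w_j\mathbf 1_{I_j},\qquad g_j(x)=w_j\mathbf 1_{[0,a_j)}+x_jf_j,\qquad g=\sum_jg_j,\qquad F_G(x)=\sum_{j\in G}x_jf_j .$$

For binary $x$, the function $g_j$ equals $w_j$ on $[0,P_j/w_j)$ and vanishes elsewhere. Hence $\langle g_i,g_j\rangle=\min\{w_iP_j,w_jP_i\}$, and (1.1) takes the familiar form

$$Z=\tfrac12\|g\|^2+\Lambda,\qquad \Lambda=\sum_j\Big(\tfrac12w_jP_j+c_ju_j(1-x_j)\Big).\tag{2.1}$$

Note that $\Lambda$ is affine and $\|f_j\|^2=w_ju_j$.

We write $y_j=\tilde{\mathbb E}x_j$ and use two elementary facts without further mention.

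* Since $x_j$ and $1-x_j$ are squares, a nonnegative combination of products of at most two of them is 2-sos.
* If $\phi(x)$ is affine with values in a Hilbert space, then $\|\phi\|^2$ is 1-sos. So $\tilde{\mathbb E}\langle\phi,\phi'\rangle$ satisfies the Cauchy–Schwarz inequality, and $\|\tilde{\mathbb E}\phi\|^2\le\tilde{\mathbb E}\|\phi\|^2$.

The first bound uses the convex relaxation and the independent rounding of [5].

**Theorem 2.1.** *Every instance satisfies $Z^*\le\frac{6-\sqrt2}4Z_1$.*

**Proof.** Let $z$ minimize $\frac12\|g(z)\|^2+\Lambda(z)$ over $[0,1]^n$, and let $V$ be the minimum. Then $V\le Z_1$. Rounding the coordinates independently gives expected cost $V+\frac12\sum z_j(1-z_j)w_ju_j$.

If $0<z_j<1$, the $j$-th partial derivative vanishes, so

$$c_ju_j=\tfrac12w_ju_j+\langle f_j,g(z)\rangle\ge\big(\tfrac12+z_j\big)w_ju_j .$$

Summing over the fractional coordinates,

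$$V\ge\sum w_ju_j\Big(\tfrac12z_j^2+\tfrac12z_j+\big(\tfrac12+z_j\big)(1-z_j)\Big)=\tfrac12\sum w_ju_j(1+2z_j-z_j^2).$$

Finally $t(1-t)\le\frac{2-\sqrt2}4(1+2t-t^2)$, because the difference of the two sides is a perfect square. This completes the proof.

For higher levels we need an optimality condition. Call job $j$ *active* if $y_j>0$.

**Lemma 2.1.** *For $r\ge2$ there is an optimal pseudo-expectation of level $r$ under which the variables of inactive jobs are identically $0$, and every active job satisfies $u_j>0$ and*

$$\tilde{\mathbb E}\big[x_j\langle f_j,g\rangle\big]\le c_ju_jy_j,\qquad c_j\ge w_j.\tag{2.2}$$

**Proof.** All moments lie in $[-1,1]$, so the minimum is attained. Substituting $0$ for $x_j$ before applying $\tilde{\mathbb E}$ gives another pseudo-expectation. This leaves $\tilde{\mathbb E}Z$ unchanged if $u_j=0$. It also does so if $y_j=0$, since $0\le\tilde{\mathbb E}x_ix_j\le y_j$. Make all these substitutions.

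By (2.1), $Z-Z|_{x_j=0}=x_j\langle f_j,g\rangle-c_ju_jx_j$. Optimality therefore gives the first inequality. Its left side is at least $y_j\|f_j\|^2=y_jw_ju_j$, which gives the second. This completes the proof.

## § 3. Tools for Rounding

A *measurement of order $d$* is a finite family $(\sigma_o)$ of $d$-sos polynomials with $\sum_o\sigma_o=1$. If $\tilde{\mathbb E}$ has level $r>d$, the *outcome* $o$ is given the probability $\tilde{\mathbb E}\sigma_o$. When this is positive,

$$\tilde{\mathbb E}[q\mid o]=\tilde{\mathbb E}[\sigma_oq]/\tilde{\mathbb E}\sigma_o$$

is a pseudo-expectation of level $r-d$.

If $\tilde{\mathbb E}\sigma_o=0$, then $0\le\tilde{\mathbb E}[\sigma_oq]\le\tilde{\mathbb E}\sigma_o=0$ for monomials $q$ of degree at most $r-d$. By Cauchy–Schwarz, $\tilde{\mathbb E}[\sigma_oq]=0$ up to degree $2(r-d)$. Thus the law of total expectation $\mathbb E\,\tilde{\mathbb E}[q\mid o]=\tilde{\mathbb E}q$ holds, where $\mathbb E$ denotes an ordinary expectation.

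The product of measurements is a measurement. Orders add, and each factor keeps its distribution of outcomes and its conditional pseudo-expectations. Measurements may also be composed adaptively, and the order is then the largest total along a branch.

The Markov–Lukács theorem has the following consequence.

**(ML)** *Let $L=\alpha_0+\sum\alpha_jx_j$ with $\alpha_j\ge0$ for $j\ge1$. If a univariate polynomial $q$ of degree at most $d$ is nonnegative on $[A,B]=[\alpha_0,\alpha_0+\sum_{j\ge1}\alpha_j]$, then $q(L)$ is $d$-sos.*

Indeed, $q$ is a combination of squares multiplied by $1$, $t-A$, $B-t$ and $(t-A)(B-t)$, with no term of degree above $d$. Both $L-A$ and $B-L$ are 1-sos.

In this section $D\ge2$ is a power of two and $\ell=\log_2D$. The level of $\tilde{\mathbb E}$ is assumed to be at least $2$ and at least a sufficiently large constant times the stated bound on the order.

For $d\ge1$ and $t=\sin^2\varphi$, put

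$$\psi_d(t)=\Delta_d(\varphi)^2,\qquad \Delta_d(\varphi)=\frac{\sin d\varphi}{d\sin\varphi}.$$

Since $\Delta_d^2=d^{-2}\sum_{k,k'=0}^{d-1}\cos2(k-k')\varphi$, this is a polynomial in $t$ of degree $d-1$. On $[0,1]$ it satisfies

$$0\le\psi_d\le1,\qquad t\psi_d\le d^{-2},\qquad 1-\psi_d\le d^2t.\tag{3.1}$$

The last inequality follows from $1-\cos2k\varphi\le2k^2t$ and the fact that the mean of $(k-k')^2$ is $(d^2-1)/6$.

The first lemma is a polynomial counterpart of amplitude estimation [27], built from a Jackson kernel.

**Lemma 3.1.** *Let $L=\sum\alpha_jx_j$ with $\alpha_j\ge0$, let $M=\sum\alpha_j$, and let $d\ge0$ be an integer. There are a measurement of order at most $4d$ and numbers $\lambda_o$ such that*

$$\sum_o\tilde{\mathbb E}\big[\sigma_o(L-\lambda_o)^2\big]\le\frac{CM\,\tilde{\mathbb E}L}{(d+1)^2}.$$

**Proof.** For $d=0$ or $M=0$, take $\sigma=1$ and $\lambda=0$, and use that $L(M-L)$ is 2-sos.

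Otherwise let $\omega_o=\pi o/(3d)$ for $o=1,\dots,3d$. Let $R$ be the multiple of $\Delta_d^6$ with mean $1/(3d)$ over $[0,\pi)$. Averaging over the nodes $\omega_o$ is exact for trigonometric polynomials in $2\omega$ of degree less than $3d$. The mean of $\Delta_d^6$ is $\Omega(1/d)$, and $|\Delta_d(\delta)|\le\min\{1,1/(d|\sin\delta|)\}$. Therefore, for every $\varphi$ and $k\in\{2,4\}$,

$$\sum_oR(\omega_o-\varphi)=1,\qquad\sum_oR(\omega_o-\varphi)\sin^k(\omega_o-\varphi)\le Cd^{-k}.$$

The function $q_o=\frac12\big(R(\omega_o-\varphi)+R(\omega_o+\varphi)\big)$ is even in $\varphi$. So it is a polynomial in $t=\sin^2\varphi$, of degree less than $3d$. Put $t_o=\sin^2\omega_o$. With $\delta=\omega_o\mp\varphi$,

$$|t_o-t|=|\sin\delta\,\sin(\delta\pm2\varphi)|\le|\sin\delta|\big(|\sin\delta|+2\sqrt t\big).$$

Hence $\sum q_o=1$ and $\sum q_o(t-t_o)^2\le C(td^{-2}+d^{-4})$ on $[0,1]$.

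Now take $t=L/M$. Use $\psi_d$ with the estimate $0$, and each $(1-\psi_d)q_o$ with the estimate $Mt_o$. By (ML) these polynomials form a measurement. By (3.1),

$$t^2\psi_d+(1-\psi_d)\sum_oq_o(t-t_o)^2\le Ct/d^2\qquad(0\le t\le1).$$

Applying (ML) to the difference of the two sides completes the proof.

For a set $G$ of jobs, write $M_G=\sum_{j\in G}w_j$ and $m_G=\sum_{j\in G}w_jy_j$. The next lemma estimates the whole function $F_G$.

**Lemma 3.2.** *Suppose that $m_G>0$ and $b_j\le\beta$ for all $j\in G$. There are a measurement of order $O(D\ell)$ and functions $\hat F_o$ such that*

$$\sum_o\tilde{\mathbb E}\big[\sigma_o\|F_G-\hat F_o\|^2\big]\le C\beta M_Gm_G\,\ell/D^2 .$$

**Proof.** Expand $F_G$ in the Haar basis of $L^2[0,\beta)$. This basis consists of a constant and one function $\xi_Q$ for each dyadic interval $Q$, where depth $k$ means $|Q|=2^{-k}\beta$.

Let $G(Q)$ be the set of jobs in $G$ for which an endpoint of $I_j$ is interior to $Q$. Then $\langle f_j,\xi_Q\rangle=0$ outside $G(Q)$, and $|\langle f_j,\xi_Q\rangle|\le w_j|Q|^{1/2}$ always. At each depth,

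$$\sum_QM_{G(Q)}\le2M_G,\qquad\sum_Qm_{G(Q)}\le2m_G.$$

Write $\langle F_G,\xi_Q\rangle$ as the difference of two linear forms with nonnegative coefficients and disjoint supports. Apply Lemma 3.1 to both with a parameter $d_Q$. The squared error in this coefficient is at most $C|Q|M_{G(Q)}m_{G(Q)}/(d_Q+1)^2$.

At depths $k<2\ell$, choose

$$d_Q=\Big\lfloor D\sqrt{M_{G(Q)}m_{G(Q)}/(M_Gm_G)}\Big\rfloor .$$

Each such depth has $\sum_Qd_Q\le2D$ by Cauchy–Schwarz, and contributes error at most $C\beta M_Gm_G/D^2$. At depths $k\ge2\ell$, choose $d_Q=0$. Depth $k$ then contributes at most $C2^{-k}\beta M_Gm_G$. For the constant function, choose $d=D$.

The product of these measurements has order $O(D\ell)$, and Parseval's identity gives the bound. This completes the proof.

A small variance of $F_G$ does not make the individual variables integral. For that purpose we search for the variables equal to $1$, as in [16, 17].

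**Lemma 3.3.** *Let $H$ be a set of $N\ge1$ jobs and $\mu=\sum_{j\in H}y_j$. There are a measurement of order $O(D\ell^2)$ and sets $S_o\subseteq H$ such that $\tilde{\mathbb E}[x_j\mid o]=1$ for $j\in S_o$, and $\nu_o=\sum_{j\in H\setminus S_o}\tilde{\mathbb E}[x_j\mid o]$ satisfies*

$$\mathbb E\min\{1,\nu_o\}\le(N\mu+2)/D^2.$$

**Proof.** If $N\ge D^2$, the trivial measurement suffices. So let $N<D^2$.

We measure adaptively, starting from $S=\emptyset$. Below, $\tilde{\mathbb E}$ is conditioned on the outcomes so far, $L=\sum_{j\in H\setminus S}x_j$ and $\nu=\tilde{\mathbb E}L$. The process stops when $\nu\le D^{-2}$ or $\nu>D^2/N$. A cap on the total order is imposed at the end of the proof.

*One step.* Put $\kappa=\max\{1,\nu\}$ and $d=\lceil10\sqrt{N/\kappa}\,\rceil$, so that $d\le11\sqrt{N/\kappa}$. The polynomial $\chi(s)=(1-\psi_d(s/N))/s$ is nonnegative on $[0,N]$. Hence

$$\sigma_0=\psi_d(L/N),\qquad\sigma_j=x_j\chi(L)\quad(j\in H\setminus S)$$

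is a measurement of order $d$. On outcome $j$, add $j$ to $S$. Since $x_j\sigma_j=\sigma_j$, the conditional mean of $x_j$ is $1$ from then on.

Let $\pi$ be the probability of a nonzero outcome and $\nu'$ the new value of $\nu$. Then $\mathbb E\nu'=\nu-\pi$.

We claim that $\tilde{\mathbb E}[\sigma_0L]\le\nu/100$. By (3.1), $s\psi_d(s/N)\le\kappa/100$ on $[0,N]$. If $\nu\ge1$, the claim follows from (ML). If $\nu<1$, then $\psi_d(s/N)\le1/100$ on $[1,N]$. Since $x_j\sigma_0=x_j\psi_d((1+L-x_j)/N)$, (ML) gives $\tilde{\mathbb E}[x_j\sigma_0]\le\tilde{\mathbb E}x_j/100$. Summing over $j$ proves the claim.

If $\pi\ge\frac12$, then

$$\mathbb E\sqrt{\nu'}\le\sqrt{\nu-\tfrac12}\le\sqrt\nu-\frac1{4\sqrt\nu}.$$

If $\pi<\frac12$, we apply Cauchy–Schwarz separately to the nonzero outcomes and to the outcome $0$, and get

$$\mathbb E\sqrt{\nu'}\le\sqrt{\pi\nu}+\sqrt{\nu/100}\le0.81\sqrt\nu .$$

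In both cases

$$\mathbb E\sqrt{\nu'}\le\Big(1-\frac1{6\kappa}\Big)\sqrt\nu.\tag{3.2}$$

*The total order.* The potential $\Phi(\nu)=\sqrt\nu+\ln(1+D\sqrt\nu)$ is concave and increasing in $\sqrt\nu$. By (3.2), its expected decrease in a step is at least $1/(6\sqrt\nu)$ if $\nu\ge1$. It is at least $\ln(12/11)>1/12$ if $D^{-2}<\nu<1$. So it is always at least $d/(132\sqrt N)$.

From any state in which the process has not stopped, the expected further order is therefore at most

$$132\sqrt N\,\Phi(D^2/N)\le T:=132D\big(1+\ln(1+D^2)\big).$$

Divide the process into epochs, each ending as soon as it has used order at least $2T$. A step has order at most $11D\le T$, so an epoch uses at most $3T$. By Markov's inequality, each epoch is completed with conditional probability at most $\frac12$. We stop after $2\ell$ epochs. The total order is then $O(D\ell^2)$, and this cap is reached with probability at most $D^{-2}$.

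Finally, $\nu$ is a nonnegative supermartingale starting at $\mu$. It exceeds $D^2/N$ with probability at most $N\mu/D^2$. In the remaining case the final value is at most $D^{-2}$. This completes the proof.

The last tool concerns ordinary fractional vectors.

**Lemma 3.4.** *Let $H$ be a set of $N\ge1$ jobs with $w_j\le w$ and $b_j\le\beta$. For every $Y\in[0,1]^H$ there is a random $X\in\{0,1\}^H$ with $\mathbb EX=Y$ and*

$$\mathbb E\|F_H(X)-F_H(Y)\|^2\le9w^2\beta\log_2(2N)\,\min\Big\{1,\sum_{j:\,Y_j<1}Y_j\Big\}.$$

**Proof.** If the last sum is less than $1$, round independently. Otherwise proceed in phases.

Suppose that the current vector $z$ has $s\ge1$ fractional coordinates. List the $2s$ endpoints of their intervals in nondecreasing order. Attach $w_jz_j$ to the left endpoint of $I_j$ and $-w_jz_j$ to the right one. At any point, the contribution of these coordinates to $F_H(z)$ is the sum of an initial segment of the list.

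Consider the polytope of vectors in $[0,1]^s$ for which the sums of the first $4,8,12,\dots$ terms keep their current values. It has at most $s/2$ equations, so each vertex has at most $s/2$ fractional coordinates. Move to a random vertex whose mean is the current vector. The function $F_H$ changes by at most $3w$ at every point of $[0,\beta)$.

There are at most $\log_2(2N)$ phases, and their changes are orthogonal martingale differences. This completes the proof.

## § 4. The Approximation Guarantee

Fix the pseudo-expectation of Lemma 2.1 and put the inactive variables equal to $0$. For $i\in\mathbb Z$, *scale $i$* is the set $J_i$ of active jobs with $2^{i-1}<b_j\le2^i$. Write $F_i=F_{J_i}$ and

$$K_i=\tilde{\mathbb E}\Big[\Big\|\sum_{j\in J_i}g_j\Big\|^2+\sum_{j\in J_i}c_ju_j(1-x_j)\Big].$$

The polynomials $\langle g_j,g_{j'}\rangle$ have nonnegative coefficients. So (2.1) gives

$$\sum_iK_i\le2Z_r.\tag{4.1}$$

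The error in Lemma 3.2 involves the weight $M_G$ of all the candidates in $G$, which may far exceed the weight $m_G$ left uncompressed. The next lemma shows that the compression costs pay for the product $M_Gm_G$.

**Lemma 4.1.** *Let $J_i\ne\emptyset$, $\beta=2^i$ and $\rho=\sqrt{K_i/\beta}$. Then*

$$\sum_{j\in J_i}w_j^2\le2\rho^2,\qquad\tilde{\mathbb E}\Big(\sum_{j\in J_i}w_jx_j\Big)^2\le2\rho^2.\tag{4.2}$$

*Moreover, $J_i$ can be partitioned into a set $G_0$ and at most $\ell+2$ groups such that*

(a) *$\tilde{\mathbb E}\|F_{G_0}\|^2\le4K_i/D^2$, and $w_j\le4\rho/D$ for $j\in G_0$;*

(b) *every group $G$ satisfies $M_Gm_G\le10\rho^2$.*

**Proof.** Since $c_j\ge w_j$,

$$K_i\ge\sum_{j\in J_i}\tilde{\mathbb E}\big[w_jP_j+c_ju_j(1-x_j)\big]\ge\sum_{j\in J_i}w_jp_j\ge\frac\beta2\sum_{j\in J_i}w_j^2 .$$

At each point of $[0,\beta/2)$, the value of $g_j$ is either $w_j$ or $w_jx_j$. This gives the second inequality in (4.2). In particular, $m_G^2\le2\rho^2$ for every $G\subseteq J_i$.

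The jobs with $a_j>\beta/4$ form one group. For them $g_j=w_j$ on $[0,\beta/4)$. Hence $M_Gm_G\le M_G^2\le4\rho^2$.

For every other job, $I_j\supseteq[\beta/4,\beta/2)$. Put $\theta_j=c_ju_j/(\beta w_j)$. Then $\theta_j\ge u_j/\beta\ge w_j/4$. If $G$ is a set of such jobs with $\theta_j\le\theta$, summing (2.2) over $G$ gives

$$\frac\beta4m_G^2\le\tilde{\mathbb E}\|F_G\|^2\le\tilde{\mathbb E}\langle F_G,g\rangle\le\sum_{j\in G}c_ju_jy_j\le\beta\theta m_G .$$

Consequently

$$m_G\le4\theta,\qquad\tilde{\mathbb E}\|F_G\|^2\le4\beta\theta^2.\tag{4.3}$$

Let $G_0$ consist of those with $\theta_j\le\rho/D$. This proves (a).

Divide the rest into the $\ell$ groups $\tau<\theta_j\le2\tau$, for $\tau=\rho/D,2\rho/D,\dots,\rho/2$, and the group $\theta_j>\tau=\rho$. Each satisfies $m_G\le8\tau$, by (4.3) or by $m_G^2\le2\rho^2$. Each also satisfies

$$M_G-m_G\le\frac1{\beta\tau}\sum_{j\in G}c_ju_j(1-y_j)\le\frac{\rho^2}\tau .$$

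Thus $M_Gm_G\le m_G^2+8\rho^2\le10\rho^2$. This completes the proof.

**Lemma 4.2.** *For each scale $i$ there is a measurement of order $O(D\ell^4)$, with outcome $o_i$, that has the following properties.*

(a) *There is a function $\hat F_i\in L^2$, determined by $o_i$, such that*

$$\eta_i:=\mathbb E\,\tilde{\mathbb E}\big[\|F_i-\hat F_i\|^2\mid o_i\big]\le CK_i\ell^3/D^2 .$$

(b) *Let $Y\in[0,1]^{J_i}$ be any random vector with $\mathbb E[Y_j\mid o_i]=\tilde{\mathbb E}[x_j\mid o_i]$ for all $j$. Then $Y$ can be rounded to a binary vector $X$, by a random rule depending only on $Y$, so that*

$$\mathbb E[X\mid Y]=Y,\qquad\mathbb E\|F_i(X)-F_i(Y)\|^2\le CK_i\ell^3/D^2 .$$

**Proof.** For an empty scale, take the trivial measurement. Otherwise use the notation of Lemma 4.1. The measurement is the product of all those introduced below, each constructed from the original $\tilde{\mathbb E}$.

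Apply Lemma 3.2 to each nonempty group, and estimate $F_{G_0}$ by $0$. The total order is $O(D\ell^2)$. Each of these $O(\ell)$ estimates has squared error $O(K_i\ell/D^2)$. The triangle inequality gives (a).

For (b), put $w^{(k)}=2^{k+2}\rho/D$ for $k\in\mathbb Z$, and let $H_k$ be the set of jobs in $J_i$ with $w^{(k)}/2<w_j\le w^{(k)}$. By (4.2), $|H_k|\le4^{-k}D^2/2$. In particular $H_k$ is empty for $k\ge\ell$.

The *light classes* are the nonempty sets $H_k$ with $k\le0$. The sets $H_k$ with $k\ge1$ do not meet $G_0$. Their nonempty intersections with the groups are the *heavy classes*, and there are $O(\ell^2)$ of these. Apply Lemma 3.3 to each heavy class. The total order is $O(D\ell^4)$.

Given $Y$, round the classes independently by Lemma 3.4, so that their squared errors add. The light classes contribute at most

$$C\sum_{k\le0}\beta\,\frac{4^k\rho^2}{D^2}\,(\ell+|k|)=O(K_i\ell/D^2).$$

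Let $H\subseteq H_k$ be a heavy class, with $w=w^{(k)}$ and with $N,\mu$ as in Lemma 3.3. Then

$$N\le D^2,\qquad w^2\le8\rho^2,\qquad w^2N\mu\le4M_Hm_H\le40\rho^2 .$$

Let $o$ be the outcome of the search in $H$. We have $\mathbb E[Y_j\mid o]=\tilde{\mathbb E}[x_j\mid o]$, so $Y_j=1$ almost surely for $j\in S_o$. By the concavity of $\min\{1,\cdot\}$, the class contributes at most

$$9w^2\beta\log_2(2D^2)\;\mathbb E\min\{1,\nu_o\}\le C\ell\beta\,\frac{w^2(N\mu+2)}{D^2}=O(K_i\ell/D^2).$$

Summing over the heavy classes completes the proof.

The number of scales is unbounded, so we cannot measure all of them at once. We measure overlapping windows instead. The main point of the next proof is that passing between windows causes only errors of second order.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every instance of $1/cpt/\sum w_jC_j+c_jt_j$ and every $r\ge2$,*

$$Z^*\le\Big(1+\frac{C\log^{14}r}{r^2}\Big)Z_r .$$

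**Proof.** Let $h=4\ell$, and suppose that $r\ge C_1D\ell^5$ for a sufficiently large constant $C_1$. Then the measurements of Lemma 4.2 for any $3h+1$ consecutive scales can be multiplied, and the conditional pseudo-expectations still have level at least $2$.

The resulting distributions of outcomes agree on overlaps. Sample the $o_i$ in increasing order of $i$, each from its conditional distribution given the preceding $3h$ outcomes. By induction, any $3h+1$ consecutive outcomes have the distribution of their product measurement. Define

$$Y_j=\tilde{\mathbb E}[x_j\mid o_{i-h},\dots,o_{i+h}]\quad(j\in J_i),\qquad\bar F_i=F_i(Y).$$

Given all the outcomes, round the scales independently by Lemma 4.2(b), and call the result $X$.

By (2.1), $Z-\frac12\|\sum_iF_i\|^2$ is affine in $x$. Since $\mathbb EX=y$, we obtain

$$2\big(\mathbb EZ(X)-Z_r\big)=\sum_{i,i'}\Big(\mathbb E\langle\bar F_i,\bar F_{i'}\rangle-\tilde{\mathbb E}\langle F_i,F_{i'}\rangle\Big)+\sum_i\mathbb E\|F_i(X)-\bar F_i\|^2.\tag{4.4}$$

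The last sum is $O(\ell^3D^{-2}\sum K_i)$ by Lemma 4.2(b).

*Pairs with $i\le i'\le i+h$.* Let $U=\{i-h,\dots,i'+h\}$, which has at most $3h+1$ elements. Consider $L^2$-valued functions that are affine in $x$ and depend arbitrarily on the outcomes $o_U$. On these,

$$[\phi,\phi']=\mathbb E\,\tilde{\mathbb E}\big[\langle\phi,\phi'\rangle\mid o_U\big]$$

is a positive semi-definite bilinear form.

Put $e_i=F_i-\bar F_i$ and $e_i'=\bar F_i-\hat F_i$, and likewise for $i'$. By total expectation, $[e_i,\phi]=0$ whenever $\phi$ is independent of $x$ and is determined by $o_{i-h},\dots,o_{i+h}$. Taking $\phi=e_i'$ gives

$$[e_i,e_i]+[e_i',e_i']=\eta_i.$$

Taking $\phi=\hat F_{i'}$ gives $[e_i,\hat F_{i'}]=0$. The same statements hold with $i$ and $i'$ interchanged. Therefore

$$\tilde{\mathbb E}\langle F_i,F_{i'}\rangle-\mathbb E\langle\bar F_i,\bar F_{i'}\rangle=[e_i,e_{i'}]+[e_i,e'_{i'}]+[e'_i,e_{i'}].$$

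The right side has absolute value at most $3\sqrt{\eta_i\eta_{i'}}$. All the ordered pairs with $|i-i'|\le h$ thus contribute to (4.4) at most

$$3(2h+1)\sum_i\eta_i=O\Big(\ell^4D^{-2}\sum_iK_i\Big).$$

*Pairs with $i'>i+h$.* Here we discard $\tilde{\mathbb E}\langle F_i,F_{i'}\rangle\ge0$. The function $\bar F_i$ is supported on $[0,2^i)$ and is bounded by $\bar m_i=\sum_{j\in J_i}w_jY_j$. By Jensen's inequality and (4.2), $\mathbb E\bar m_i^2\le2K_i/2^i$. Hence

$$\mathbb E\langle\bar F_i,\bar F_{i'}\rangle\le2^i\,\mathbb E[\bar m_i\bar m_{i'}]\le2^{-(i'-i)/2}(K_i+K_{i'}).$$

These pairs and their reverses contribute $O(2^{-h/2}\sum K_i)=O(D^{-2}\sum K_i)$.

Together with (4.1), this gives

$$Z^*\le\mathbb EZ(X)\le(1+C\ell^4/D^2)Z_r .$$

For $r\ge2C_1$, choose the largest power of two $D$ with $C_1D\ell^5\le r$. Then $D=\Omega(r/\log^5r)$ and $\ell=O(\log r)$, which gives the stated bound. For smaller $r$, use Theorem 2.1 and $Z_1\le Z_r$. This completes the proof.

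The bound transfers to MKVC. In [8] the two versions of each job are vertices of a weighted complete graph. If $\Omega$ is the total weight of its vertices and edges, the MKVC objective is $\Omega-Z(x)$. The versions selected by $x$ and by $1-x$ are disjoint, so $\Omega\ge Z(x)+Z(1-x)\ge2Z^*$. The MKVC optimum $W^*=\Omega-Z^*$ is therefore at least $Z^*$. Consequently $Z^*\le(1+\varepsilon)Z_r$ implies $\Omega-Z_r\le(1+\varepsilon)W^*$.

## § 5. Lower Bounds

Level $r$ of the Sherali–Adams hierarchy minimizes $\tilde{\mathbb E}Z$ over a different set of functionals. These are the normalized linear functionals on polynomials of degree at most $r$ that are nonnegative on every nonnegative function of at most $r$ variables.

**Theorem 5.1.** *Let $r\ge2$. There is an instance with*

$$\frac{Z^*}{Z_r}\ge1+\frac1{4(r+1)(3r+2)},$$

*and an instance on which level $r$ of the Sherali–Adams hierarchy has gap more than $1+\frac1{2r}$.*

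**Proof.** Take $N$ jobs with $w_j=p_j=u_j=1$ and $c_j=c$. With $s=\sum x_j$,

$$Z=\tfrac12s(s+1)+c(N-s).$$

For the first statement, let $N=2r+1$ and $c=r+1$. Then

$$Z^*=\tfrac12(r+1)(3r+2),\qquad Z=Z^*-\tfrac18+\tfrac12(s-N/2)^2 .$$

Grigoriev [23] and Laurent [24] proved that, for odd $N$, there is a pseudo-expectation of level $(N-1)/2$ with $\tilde{\mathbb E}(s-N/2)^2=0$. Hence $Z_r\le Z^*-\frac18$, and the bound follows.

For the second statement, let $N=3r^2$ and $c=2$. Then $Z=2N-s+\sum_{i<j}x_ix_j$ and $Z^*=2N-1$. Give each $x_j$ the value $1/r$ and every higher monomial the value $0$. On any $r$ variables, this is the uniform distribution on the $r$ unit vectors, so it is feasible. Its cost is $2N-N/r$, and the ratio is

$$\frac{1-1/(6r^2)}{1-1/(2r)}>1+\frac1{2r}.$$

This completes the proof.

We finally compare with relaxations outside these hierarchies. A *relaxation for $n$ jobs* consists of a feasible region and a point of that region for each $x\in\{0,1\}^n$, both independent of the instance. For each instance it has an affine objective whose value at the point of $x$ is $Z(x)$.

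The relaxation is *semi-definite of size $q$* if the region is an affine section of the cone of $q\times q$ positive semi-definite matrices. It is *linear of size $q$* if the region is a polyhedron given by $q$ inequalities and any number of equations. Its gap is at most $1+\varepsilon$ if its minimum is at least $Z^*/(1+\varepsilon)$ on every instance. Recall that jobs of length zero are allowed.

We use the following result of Lee, Raghavendra and Steurer [25, Theorem 1.8 and §7.1], whose linear part goes back to [26].

**Lemma 5.1.** *There is an absolute constant $\gamma>0$ with the following property. Let $f:\{0,1\}^N\to[0,\infty)$, let $r\ge2$, and let $n$ be sufficiently large in terms of $f$. Consider the matrix with entries $f(x_S)$, indexed by the $N$-subsets $S$ of $\{1,\dots,n\}$ and by $x\in\{0,1\}^n$.*

(a) *If $f$ is not $r$-sos, its positive semi-definite rank is at least $n^{\gamma r}$.*

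(b) *If $f$ is not a sum of nonnegative functions of at most $r$ variables each, its nonnegative rank is at least $n^{\gamma r}$.*

**Theorem 5.2.** *Fix a sufficiently small $\varepsilon>0$, and let $n$ be sufficiently large in terms of $\varepsilon$. The least size of a semi-definite relaxation for $n$ jobs with gap at most $1+\varepsilon$ lies between*

$$n^{\Omega(\varepsilon^{-1/2})}\qquad\text{and}\qquad n^{O(\varepsilon^{-1/2}\log^7(1/\varepsilon))}.$$

*Every linear relaxation for $n$ jobs with gap at most $1+\varepsilon$ has size $n^{\Omega(1/\varepsilon)}$.*

**Proof.** Level $r$ of the Lasserre hierarchy has size at most $(n+1)^r$. So the upper bound follows from Theorem 4.1.

For the semi-definite lower bound, let $r$ be the largest integer with $\frac1{4(r+1)(3r+2)}>\varepsilon$, and take the first instance of Theorem 5.1. The function $f=Z-Z^*/(1+\varepsilon)$ is nonnegative. It has a negative pseudo-expectation of level $r$, so it is not $r$-sos.

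Place this instance on any $N$-subset $S$ of the $n$ jobs, and give the other jobs length zero. In a relaxation of size $q$ with gap at most $1+\varepsilon$, the objective minus $Z^*/(1+\varepsilon)$ is nonnegative on the feasible region. Restrict to the smallest face of the cone that contains the region. By duality, this affine function then has the form $X\mapsto A_S\cdot X+\alpha_S$ on the region, with $A_S\succeq0$ and $\alpha_S\ge0$. Evaluating at the point of $x$ shows that the matrix $(f(x_S))$ has positive semi-definite rank at most $q+1$. Lemma 5.1(a) gives the bound.

For linear relaxations, take the largest $r$ with $\frac1{2r}>\varepsilon$ and the second instance of Theorem 5.1. Now $f$ is negative under a Sherali–Adams functional of level $r$, so it satisfies the hypothesis of Lemma 5.1(b). By Farkas' lemma, the matrix $(f(x_S))$ has nonnegative rank at most $q+1$. This completes the proof.

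Theorems 4.1 and 5.1 determine the exponent of convergence, but leave a logarithmic factor open. We have not tried to optimize its power or the constant $C$, and at small levels Theorem 2.1 is the useful bound. We do not know whether the gap is $1+\Theta(r^{-2})$, or whether the Sherali–Adams lower bound is tight.
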